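# An Exact Theory of Optimal Gain in Trees of Misfiring Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Printz and Servan-Schreiber modeled catecholamine release as an increase in neural gain. They speculated that two opposed effects of gain might explain why stimulants first improve signal detection and then degrade it. We give an exact account for one kind of internal noise, in which a unit occasionally misfires at the bottom or top of its range. Our networks are trees, and their inputs are independent given the state of the world.

We prove four theorems. The first shows that among all networks of monotone units on a given tree, one network is best for all payoffs at once. Its units sum log-likelihood ratios and apply a saturating linear activation function. The second gives a local rule that carries any network of this form to the optimum without ever lowering its performance. The third shows that on a symmetric task, the performance of one layer of such units is an inverted-U function of gain, with the same peak for every number of units and all payoffs. For Gaussian inputs the peak lies at lower gain when the task is harder, as the Yerkes–Dodson law asserts. The fourth finds the exact rate of symmetric misfiring at which deep monotone trees stop transmitting a signal.

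**Keywords:** neural networks, signal detection, catecholamines, gain, inverted U, Yerkes–Dodson law, noise threshold

## 1 Introduction

Printz and Servan-Schreiber [10, 11] argued that the catecholamines improve signal detection by raising the gain of neurons, and thereby helping the brain reject its own noise. Their positive results give conditions under which some higher gain is better than the present one. Their result for parallel units also requires a network of unspecified large size.

This leaves open whether gain is the right thing to modulate, and how much of it is best. At the close of their report they observe that raising the gain can also hurt, and they suggest that this may be why large doses of a stimulant impair performance. In this paper we answer both questions in a model where internal noise consists of misfires. Our networks are trees of any shape, with conditionally independent inputs.

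The Optimal Network Theorem lets every unit compute an arbitrary nondecreasing function of the units that feed it. It shows that nothing in this class can beat a conventional network, whose units add their inputs and apply a linear activation function with saturation. Once the sensory inputs are expressed as log-likelihood ratios, only the saturation levels depend upon the task.

The Ascent Theorem shows how to find those levels. Each unit compares how often it saturates with the signal present and absent, and adjusts itself accordingly. When all units do this together, performance never falls, and it converges to the optimum.

The Inverted-U Theorem concerns a single layer of saturating linear units on a symmetric task. Performance rises with gain up to a peak and falls thereafter. The peak depends upon neither the number of units nor the payoffs. For Gaussian inputs it moves to lower gain as the task becomes harder.

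The Critical Noise Theorem determines how much symmetric misfiring a deep monotone tree of bounded fan-in can reject.

The paper is arranged as follows. Section 2 gives the motivation and reviews earlier work. Section 3 sets up the model, and Section 4 states and explains the theorems. Sections 5 through 8 prove them. Section 9 examines our assumptions, and proves a weaker result for the logistic units and additive noise of [10]. Section 10 is a summary.

## 2 Motivation and Earlier Work

Two regularities go by the name of the Yerkes–Dodson law [19]. Performance is best at an intermediate level of arousal, and this level is lower for harder tasks. An inverted U has also been reported for the action of dopamine on prefrontal neurons [17], and it is central to the adaptive gain theory of norepinephrine [1]. Optimal gain has been studied in dynamical models of decision making [12], and optimal nonlinearities have been studied under several noise sources [2]. We know of no earlier proof that the detection performance of an ensemble is single-peaked in gain at every size and for all payoffs.

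The closest mathematical ancestor of our work is Huber's censored likelihood ratio test [8]. He proved that a sum of clipped log-likelihood ratios is minimax against contaminated data, with cutoffs fixed by equations of the same type as ours. Veeravalli, Başar and Poor [16] carried this theory to decentralized detection. We borrow the clipping from Huber, and we borrow a quantile coupling from Lehmann's comparison of experiments [9]. These works do not say how performance varies away from the optimal cutoffs. Our tool for that question is the Tracking Lemma of Section 6.

Trees with unreliable nodes have been analyzed through error exponents [14], and fault-tolerant networks of rectified linear units are constructed in [20]. The study of noise thresholds begins with von Neumann [18]. Thresholds for Boolean formulas are determined in [5, 6] for odd fan-in, and in [4, 15] for fan-in two. Tan, Ho and Chuang [13] give constructions over larger alphabets, including one that uses a third symbol to signal errors. Our impossibility result covers units with a continuum of output values, provided they are monotone.

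## 3 Network Models and Signal Detection

### 3.1 Network Models

A network is a finite rooted tree. The root is the *readout*, the other vertices are *units*, and the units at the leaves are *sensors*. Each unit computes an activation in $[0,1]$ and sends it to its parent. The readout computes a real number $Z$.

A unit may *misfire*. With probability $\eta_0$ its activation is replaced by $0$, and with probability $\eta_1$ by $1$. Misfires are independent of each other, of the inputs, and of the state of the world. The parent is not told that one has occurred. We write $p=1-\eta_0-\eta_1$, and assume $\eta_0,\eta_1,p>0$. These numbers may differ from unit to unit. If $\eta_0=\eta_1=\eta/2$ everywhere, we speak of *symmetric misfires of rate* $\eta$.

A network is *monotone* if the readout and every unit other than a sensor compute nondecreasing functions of their children's outputs. A sensor may compute any function of its input. All these functions are measurable, and each may also depend upon private noise, independent of everything else.

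### 3.2 The Signal Detection Task

The signal is either present ($S$) or absent ($A$). We write $\Pr_S,\mathbb E_S$ and $\Pr_A,\mathbb E_A$ for probability and expectation in the two states. The inputs to the sensors are independent in each state. The two distributions of each input $X$ are distinct and mutually absolutely continuous, and $L$ denotes the log-likelihood ratio of $X$, for $S$ against $A$.

The network reports a signal when $Z>\theta$. As in [10], its expected payoff, apart from a constant, is

$$E(\theta)=\alpha\Pr\nolimits_S(Z>\theta)-\beta\Pr\nolimits_A(Z>\theta),$$

where $\alpha,\beta>0$ combine the payoffs and prior probabilities. The *optimal performance* is $E^\star=\sup_\theta E(\theta)$. Guessing achieves $E^0=\max\{0,\alpha-\beta\}$. We put $t=\log(\beta/\alpha)$.

### 3.3 Notation for Gain

Write $[x]_u^v$ for $x$ clipped to the interval $[u,v]$. In a *ramp network*, each unit has *cutoffs* $u<v$ and a *net input* $T$. For a sensor, $T=wL+b$ with $w>0$. For any other unit, $T$ is the sum of its children's outputs. The unit's output is $Y=[T]_u^v$, which a misfire replaces by $u$ or $v$. The readout sums its children's outputs.

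This is an ordinary neural network in convenient units. The activation is $(Y-u)/(v-u)$, so raising the gain means bringing the cutoffs together. Arbitrary positive weights and arbitrary biases can be absorbed into this form, by rescaling and shifting outputs from the root downward.

## 4 What the Theorems Mean

### 4.1 The Optimal Network Theorem

Call a ramp network *calibrated* if $w=1$ and $b=0$ at every sensor, and every unit satisfies

$$p\,\mathbb E_A(e^T-e^v)_+=\eta_1(e^v-1),\qquad p\,\mathbb E_A(e^u-e^T)_+=\eta_0(1-e^u). \tag{1}$$

An output at the ceiling may reflect strong evidence, or it may be a misfire. The first equation places the ceiling where the log-likelihood ratio of this ambiguous event is exactly $v$. The second does the same for the floor.

> **Theorem 1 (Optimal Network).** *Fix a tree, its input distributions and its misfire probabilities. There is exactly one calibrated ramp network. For all $\alpha,\beta>0$, its performance at threshold $t$ is at least the optimal performance of every monotone network on the same tree.*

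Thus summation and the shape of the activation function are conclusions of the theory. Minima, maxima, products and smooth sigmoids can do no better.

To see what this says about modulation, let

$$f_G(x)=\tfrac12\left(1+[Gx]_{-1}^{1}\right).$$

Call a task *symmetric* if the inputs are identically distributed, $L=\kappa X$ for a constant $\kappa>0$, and the law of $-X$ under $A$ is the law of $X$ under $S$. The main example is the *Gaussian task*, where $X$ is normal with mean $\pm\mu$ and variance $\sigma^2$, and $\kappa=2\mu/\sigma^2$. Any task with mirror-image input distributions qualifies once its input is expressed as a log-likelihood ratio.

Take a symmetric task and symmetric misfires on a complete tree of constant fan-in. Then all units in a layer have the same cutoffs $\pm v$. A unit above the sensors, with incoming activations $y_j$, computes $f_G(\sum_j(2y_j-1))$, where $G$ is the ratio of its children's cutoff to its own. So one gain for each layer is enough to keep the network optimal as the difficulty and the misfire rate change.

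We note two extensions. With symmetric misfires, inhibitory connections may be allowed, since replacing a child's activation $y$ by $1-y$ makes its connection excitatory. If instead activations range over $[0,\infty)$ and units can only fall silent, the proof goes through with $\eta_1=0$ and $v=\infty$. The optimal unit is then rectified linear.

### 4.2 The Ascent Theorem

In a ramp network that is not calibrated, the log-likelihood ratios of a unit's two saturated states are

$$\ell^+=\log\frac{\eta_1+p\Pr_S(T\ge v)}{\eta_1+p\Pr_A(T\ge v)},\qquad \ell^-=\log\frac{\eta_0+p\Pr_S(T\le u)}{\eta_0+p\Pr_A(T\le u)}.$$

Let every unit move its cutoffs toward these values. With a dot for the derivative in time $s$, the rule is

$$\dot v=\ell^+-v,\qquad \dot u=\ell^--u,\qquad \dot w=1-w,\qquad \dot b=-b. \tag{2}$$

By a solution we mean locally absolutely continuous parameters that satisfy (2) for almost every $s$.

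> **Theorem 2 (Ascent).** *Starting from any ramp network, rule (2) has a solution for all $s\ge0$. Along every solution the network remains a ramp network, and its parameters converge to those of the calibrated network. For all $\alpha,\beta>0$ at once, $E^\star$ is nondecreasing in $s$ and converges to the optimum of Theorem 1.*

A unit needs to know the state of the world while it adapts, but it needs no error signal from its parent and no knowledge of the payoffs. The theorem also shows that $E^\star$ has no suboptimal strict local maximum over ramp networks, however deep the tree.

### 4.3 The Inverted-U Theorem

Now take the multi-unit architecture of [10]. There are $N$ sensors with activations $f_G(X_i)$, and the readout averages their outputs. This is equivalent to a ramp network with $w=1$, $b=0$ and cutoffs $\pm\kappa/G$. Write $E_G^\star$ for its optimal performance.

> **Theorem 3 (Inverted U).** *Consider this network on a symmetric task, with symmetric misfires of rate $\eta\in(0,1)$.*
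>
> *(a) There is a gain $G^\star\in(0,\infty)$, independent of $N$, $\alpha$ and $\beta$, such that $E_G^\star$ is nondecreasing on $(0,G^\star]$ and nonincreasing on $[G^\star,\infty)$.*
>
> *(b) For the Gaussian task with $N\ge2$, the rise and fall are strict wherever $E_G^\star>E^0$. If $\alpha=\beta$, they are strict everywhere.*
>
> *(c) For the Gaussian task, $G^\star$ is strictly increasing in $\mu$ and in $\eta$, and strictly decreasing in $\sigma$.*

At low gain, misfires swamp the small deflections that carry the evidence. At high gain, a unit reports weak and strong evidence alike. The theorem says that the balance tips exactly once. A change of payoffs moves the best threshold, but leaves the best gain where it was.

The effect can be large. Take $\alpha=\beta=1$, so that $E^\star$ is the hit rate minus the false alarm rate. At $G^\star$ it tends to $1$ as $N$ grows. As $G\to0$, the inputs can influence the decision for at most one value of the net misfire count. So the limiting performance is at most the largest point mass of that count, which tends to $0$ as $N$ grows.

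A misfire can also be read as a gross error in the *input*, large enough to saturate the unit at every gain under consideration. On this reading we have a substantial ensemble effect for two inputs that are translates of one another, which is the kind of example sought in [10, Section 4.2.4].

### 4.4 The Critical Noise Theorem

Fix a fan-in $K\ge2$, and let $q_n=2^{-n}\binom n{\lfloor n/2\rfloor}$. For odd $K$ put $z=0$. For even $K$, let $z\in(0,1)$ solve

$$z=\frac{1-\eta}{\pi}\int_0^\pi\bigl(z+(1-z)\cos x\bigr)^K dx.$$

We will show that exactly one rate $\eta=\eta_K$ in $(0,1)$ satisfies

$$(1-\eta)K\,\mathbb E[q_n]=1,\qquad n\sim\text{Binomial}(K-1,\,1-z). \tag{3}$$

> **Theorem 4 (Critical Noise).** *Fix $\alpha,\beta$, and let misfires be symmetric of rate $\eta\in(0,1)$.*
>
> *(a) If $\eta\ge\eta_K$, then $E^\star\to E^0$ as $D\to\infty$, uniformly over all input distributions and all monotone networks with fan-in at most $K$ and every sensor at depth at least $D$.*
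>
> *(b) If $\eta<\eta_K$, consider the calibrated network on the complete $K$-ary tree of depth $D$, with identically distributed inputs. As $D\to\infty$, its optimal performance tends to a limit that does not depend upon the input distributions. This limit exceeds $E^0$ when $\alpha=\beta$.*

For a binary unit, misfiring at rate $\eta$ flips the output with probability $\eta/2$. For odd $K$, the number $\eta_K/2$ is the Boolean threshold of [5, 6], so graded monotone responses tolerate no additional noise. For $K=2$ they do. Here $\eta_K/2=(3-\sqrt3)/12\approx0.106$, against the Boolean value $(3-\sqrt7)/4\approx0.089$ of [4, 15].

## 5 Optimal Network Theorem: Proof

We order random variables by their usefulness for detection, and show that the calibrated network stays on top at each vertex.

For a real random variable $T$ and $r>0$, define

$$\Psi_T(r)=\sup_\theta\,\{\Pr\nolimits_S(T>\theta)-r\Pr\nolimits_A(T>\theta)\}.$$

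Then $\Psi_T(r)\ge\max\{0,1-r\}$, and $E^\star=\alpha\Psi_Z(\beta/\alpha)$. Write $T\preceq T'$ if $\Psi_T\le\Psi_{T'}$ everywhere.

Call $T$ *exact* if it is its own log-likelihood ratio, that is, $\Pr_S(T\in dx)=e^x\Pr_A(T\in dx)$. In this case $\Psi_T(r)=\mathbb E_A(e^T-r)_+$, attained at $\theta=\log r$. By the Neyman–Pearson lemma, no randomized test based on $T$ does better. A sum of independent exact variables is the log-likelihood ratio of the whole collection, and hence is exact.

Let $T$ be an activation in $[0,1]$, and let $Y$ be the output after a possible misfire. Considering $\theta<0$, $0\le\theta<1$ and $\theta\ge1$ in turn gives

$$\Psi_Y(r)\le\max\{0,\;1-r,\;\eta_1(1-r)+p\Psi_T(r)\}. \tag{4}$$

Our first lemma shows that a calibrated unit attains this bound for every $r$.

**Lemma 1.** *Let a net input $T$ be exact and not almost surely zero. Then (1) has a unique solution, and $u<0<v$. The resulting output $Y$ is exact, and (4) holds with equality.*

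**Proof:** The function

$$\Delta(v)=p\,\mathbb E_A(e^T-e^v)_+-\eta_1(e^v-1) \tag{5}$$

is continuous and strictly decreasing. It is positive at $0$ and tends to $-\infty$, so it has one root, which is positive. Likewise $\eta_0(1-e^u)-p\,\mathbb E_A(e^u-e^T)_+$ is continuous and strictly decreasing in $u$, with one root, which is negative.

These two expressions equal $\Pr_S(Y=v)-e^v\Pr_A(Y=v)$ and $\Pr_S(Y=u)-e^u\Pr_A(Y=u)$. Between the cutoffs, both laws of $Y$ are $p$ times those of $T$. Hence $Y$ is exact.

Let $B(r)=\eta_1(1-r)+p\Psi_T(r)$. For $e^u\le r<e^v$, the test $Y>\log r$ shows that $\Psi_Y(r)=B(r)$. For $r\ge e^v$ we have $\Psi_Y(r)=0$ and $B(r)\le B(e^v)=0$. For $r<e^u$ we have $\Psi_Y(r)=1-r$, and

$$B(r)-(1-r)=p\,\mathbb E_A(r-e^T)_+-\eta_0(1-r)\le0.$$

In each case $\Psi_Y(r)$ is the largest of the three terms in (4). ∎

**Lemma 2.** *Let $T_1,\dots,T_K$ be independent in each state. Let $L_1,\dots,L_K$ be independent in each state and exact, with $T_j\preceq L_j$. If $g$ is nondecreasing, and possibly depends upon private noise, then*

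$$g(T_1,\dots,T_K)\preceq L_1+\dots+L_K.$$

**Proof:** Let $U_j$ be the quantile of $L_j$ in its distribution under $A$, with ties broken by independent randomization, so that $U_j$ is uniform under $A$. Let $F_j$ be the distribution function of $T_j$ under $A$, and put $T_j'=\inf\{x:F_j(x)\ge U_j\}$. Under $A$, the variables $T_j'$ and $T_j$ have the same law.

We claim that $T_j'$ is stochastically at least $T_j$ under $S$. Fix $\theta$ and let $a=\Pr_A(T_j>\theta)$. The event $T_j'>\theta$ is the event $U_j>1-a$. If $0<a<1$, this is a likelihood ratio test of size $a$, with some cutoff $r$. Therefore

$$\Pr\nolimits_S(T_j'>\theta)-ra=\Psi_{L_j}(r)\ge\Pr\nolimits_S(T_j>\theta)-ra.$$

If $a=0$, then $\Pr_S(T_j>\theta)\le\Psi_{L_j}(r)\to0$ as $r\to\infty$. If $a=1$, then $\Pr_S(T_j'>\theta)=1$. This proves the claim.

By independence and monotonicity, the test $g(T_1',\dots,T_K')>\theta$ has the same false alarm rate as $g(T_1,\dots,T_K)>\theta$, and at least the same hit rate. It is a randomized test based on $L_1,\dots,L_K$, so the Neyman–Pearson lemma finishes the proof. ∎

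**Proof of Theorem 1:** Applying Lemma 1 from the sensors upward shows that the calibrated network exists and is unique, and that all its net inputs and outputs are exact. None vanishes almost surely, since each output takes the value $v>0$ with positive probability.

Take any monotone network on the same tree. We claim that each of its outputs is $\preceq$ the corresponding calibrated output. A unit's activation is $\preceq$ the calibrated net input, by the Neyman–Pearson lemma at a sensor, and by Lemma 2 and induction elsewhere. Then (4) and the equality in Lemma 1 give the claim for its output.

One more use of Lemma 2 gives $Z\preceq Z^\star$, where $Z^\star$ is the calibrated readout. Since $Z^\star$ is exact, its best threshold is $t$. ∎

## 6 Ascent Theorem: Proof

We show that under rule (2) the readout is always drifting toward a true log-likelihood ratio, and that such a drift cannot hurt performance. Then we prove convergence.

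Hold the inputs and the misfire events fixed while $s$ varies, so that each net input and output becomes a random function of $s$. We say that such a function $Z_s$ *tracks* if, for almost every $s$, the log-likelihood ratio of the pair $(Z_s,\dot Z_s)$ is $Z_s+\dot Z_s$.

We use two standard results. First, if two locally Lipschitz functions agree on a set, their derivatives agree almost everywhere on it. Second, let $\mathcal F(s,v)$ be a nonempty compact interval, measurable in $s$, upper semicontinuous in $v$, and bounded in magnitude by a constant times $1+|v|$. Then $\dot v\in\mathcal F(s,v)$ has a locally absolutely continuous solution on $[0,\infty)$ from every initial value [3, Section 5].

**Lemma 3 (Tracking).** *Let $Z_s$ be Lipschitz on $[0,s_1]$ with a nonrandom constant, and suppose it tracks. Let $E_s$ be its performance function. Given $\theta_0$, put $\theta_s=t+(\theta_0-t)e^{-s}$ and $W_s=Z_s-\theta_s$. Then*

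$$E_{s_1}(\theta_{s_1})-E_0(\theta_0)\ \ge\ \beta\int_0^{s_1}\liminf_{\delta\downarrow0}\frac1\delta\,\mathbb E_A\!\left[(e^{\dot W_s}-1)\dot W_s\,;\ 0<W_s<\delta\right]ds\ \ge\ 0. \tag{6}$$

**Proof:** Replace the sharp decision by $F(x)=[x/\delta]_0^1$, and let

$$J_\delta(s)=\alpha\,\mathbb E_SF(W_s)-\beta\,\mathbb E_AF(W_s).$$

Since $\theta+\dot\theta=t$, we have $\alpha e^{Z+\dot Z}=\beta e^{W+\dot W}$. So tracking gives, for almost every $s$,

$$\dot J_\delta=\frac\beta\delta\,\mathbb E_A\!\left[(e^{W+\dot W}-1)\dot W\,;\ 0<W<\delta\right].$$

Now split

$$(e^{W+\dot W}-1)\dot W=e^W(e^{\dot W}-1)\dot W+(e^W-1)\dot W.$$

Where $W>0$, the first term is at least $(e^{\dot W}-1)\dot W\ge0$. The second contributes the derivative of $\beta\,\mathbb E_A\Xi(W_s)$, where

$$\Xi(x)=\frac1\delta\int_0^{[x]_0^\delta}(e^y-1)\,dy$$

lies between $0$ and $e^\delta-1$. Its integral over $[0,s_1]$ therefore vanishes as $\delta\to0$. In the same limit $J_\delta(s)\to E_s(\theta_s)$, and Fatou's lemma gives (6). ∎

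The next lemma requires some care. A net input may have atoms, and these make the right side of (2) discontinuous.

**Lemma 4.** *Rule (2) has a solution from every ramp network. Along any solution, the cutoffs are bounded and satisfy $u<v$. Every output, including the readout, tracks and is Lipschitz in $s$ with a nonrandom constant.*

**Proof:** We work upward from the sensors. At each unit we will know that the net input $T_s$ is Lipschitz, tracks, and is stochastically at least as large under $S$ as under $A$. At a sensor this holds because $w_s=1+(w_0-1)e^{-s}>0$, $b_s=b_0e^{-s}$ and $T_s+\dot T_s=L$. The three properties pass to independent sums. So it suffices to construct the unit's cutoffs and verify the properties for its output.

*Existence.* For $\chi\in[0,1]$ let

$$\Pi_S(\chi)=\eta_1+p\Pr\nolimits_S(T_s>v)+p\chi\Pr\nolimits_S(T_s=v),$$

and define $\Pi_A(\chi)$ similarly. Let $\mathcal F(s,v)$ be the set of values of $\log(\Pi_S(\chi)/\Pi_A(\chi))-v$. This is a compact interval, measurable in $s$, and the logarithm lies in $[0,\log(1/\eta_1)]$. It is upper semicontinuous in $v$, because its limits from the right and left are the values at $\chi=0$ and $\chi=1$. Hence $\dot v\in\mathcal F(s,v)$ has a solution.

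For almost every $s$ we then have $\Pi_S(\chi)=e^{v+\dot v}\Pi_A(\chi)$ for some $\chi$. By Fubini's theorem, for almost every $s$ we also have $\dot T_s=\dot v$ almost surely on the event $T_s=v$. Since $T_s$ tracks,

$$\Pr\nolimits_S(T_s=v)=e^{v+\dot v}\Pr\nolimits_A(T_s=v).$$

So the relation between $\Pi_S$ and $\Pi_A$ holds for every $\chi$. Taking $\chi=1$ gives (2). The lower cutoff is constructed in the same way.

*Properties.* Take any solution. The stochastic ordering gives $\ell^+\ge0\ge\ell^-$, and both are bounded. So the cutoffs are bounded and Lipschitz, and $v_s-u_s\ge(v_0-u_0)e^{-s}>0$. Clipping and misfiring preserve the stochastic ordering.

The output $Y_s$ is Lipschitz with a nonrandom constant. At a sensor this is because $L$ is bounded wherever $u<T<v$. At other units it follows by induction.

For almost every $s$, almost surely, $\dot Y=\dot v$ on the event $Y=v$, and $\dot Y=\dot u$ on the event $Y=u$. By (2), the log-likelihood ratios of these events are $v+\dot v$ and $u+\dot u$. On the remaining event the unit has not misfired, $u<T<v$, and $(Y,\dot Y)=(T,\dot T)$. There both laws are $p$ times those of $(T,\dot T)$. Hence $Y_s$ tracks. ∎

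**Lemma 5.** *Along any solution, the cutoffs converge to their calibrated values. Each output converges to its calibrated counterpart, and its derivative converges to zero, both uniformly apart from null sets.*

**Proof:** We again use induction. Let $T^\star$ be the unit's calibrated net input. Let $\Delta$ be the function (5) for $T^\star$, and let $v^\star$ be its root. Since $T_s$ tracks, (2) can be written

$$e^{\dot v}-1=\frac{\Delta_s(v)}{e^v\,\Pi_A(1)},\qquad \Delta_s(v)=p\,\mathbb E_A\!\left[e^{T_s+\dot T_s}-e^v;\ T_s\ge v\right]-\eta_1(e^v-1),$$

where $\eta_1\le\Pi_A(1)\le1$.

We claim that $\Delta_s\to\Delta$ uniformly on bounded sets. At a sensor the expectation is $\mathbb E_A[e^L-e^v;\ L\ge(v-b_s)/w_s]$. The integrand is uniformly small between $v$ and $(v-b_s)/w_s$, so the claim holds. At another unit, $T_s$ is bounded, $T_s\to T^\star$ and $\dot T_s\to0$, all uniformly. The expectation is then $\mathbb E_A(e^{T_s}-e^v)_++o(1)$, and the claim holds again.

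Now $\Delta$ is strictly decreasing. So for each $\epsilon>0$, at all late times $v$ moves toward $v^\star$ at a speed bounded away from zero whenever $|v-v^\star|\ge\epsilon$. Hence $v\to v^\star$, and then $\dot v\to0$. The same argument applies to $u$.

The assertions about the output follow. At a sensor we use the fact that $\dot T=(1-w)L-b$ tends uniformly to zero wherever $L$ is bounded. ∎

**Proof of Theorem 2:** Lemmas 4 and 5 give existence and convergence. Lemma 3 may be applied from any starting time and any threshold, so $E^\star$ is nondecreasing.

Since $Z_s\to Z^\star$ uniformly, the performance converges at each threshold that is not an atom of $Z^\star$. The performance function of $Z^\star$ is right-continuous, so such thresholds come arbitrarily close to its optimum. Hence the limit of $E^\star$ is at least the calibrated optimum, and by Theorem 1 it is no more. ∎

## 7 Inverted-U Theorem: Proof

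On a symmetric task, rule (2) can be solved by changing the gain alone. This gives part (a). The remainder term in (6) gives part (b), and part (c) is a calculation with (1).

**Proof of (a):** Let $c^\star$ be the calibrated upper cutoff of a sensor, and put $G^\star=\kappa/c^\star$. It involves none of $N$, $\alpha$ and $\beta$.

Start at any gain $G$, and let $c_s$ solve the equation for $v$ in (2), with $c_0=\kappa/G$. By symmetry, $-c_s$ solves the equation for $u$. Using these cutoffs at all $N$ sensors gives a solution of (2), and at time $s$ it is the network of gain $\kappa/c_s$.

Since $c_s$ is continuous and tends to $c^\star$, the gain visits every value strictly between $G$ and $G^\star$. By Theorem 2 each of these is at least as good as $G$. By Theorem 1, so is $G^\star$. ∎

**Proof of (b):** Suppose $G\ne G^\star$ and $E_G^\star>E^0$. It suffices to show that any $G'$ strictly between $G$ and $G^\star$ is strictly better.

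The performance function is right-continuous with left limits, and constant on each side of a bounded interval. So $E_G^\star$ is attained by a test $Z>\theta_0$ or a test $Z\ge\theta_0$. Exchanging the states and negating $Z$ converts the second form to the first. This interchanges $\alpha$ and $\beta$, and shifts all performances, including $E^0$, by the same constant. So we may assume the first form.

Follow the solution from part (a) until the gain first reaches $G'$. On this interval $\dot c\ne0$, since $\dot c$ has the sign of $\Delta(c)$. By Lemma 3, the performance at $\theta_s$ stays above $E^0$, and therefore $-Nc_s\le\theta_s<Nc_s$.

Let $d$ be the number of outputs at $c$ minus the number at $-c$. Then $\dot W=d\dot c-\dot\theta$. We will show that the integrand in (6) is positive for almost every $s$.

Consider the event that exactly one output is unsaturated and $d$ has a given value. On it, $Z$ has a density bounded away from zero on $(cd-c,cd+c)$. The possible values are $d=-(N-1),-(N-3),\dots,N-1$, and the intervals $[cd-c,cd+c)$ cover $[-Nc,Nc)$. So for one such value $d_1$,

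$$\liminf_{\delta\downarrow0}\ \delta^{-1}\Pr\nolimits_A(0<W<\delta,\ d=d_1)>0.$$

If $\theta>-Nc$, consider also the event that exactly two outputs are unsaturated. Now $Z$ has a positive continuous density on $(cd-2c,cd+2c)$, for $d=-(N-2),-(N-4),\dots,N-2$. These intervals cover $(-Nc,Nc)$, so the same inequality holds for a value $d_2$ of the other parity. Since $d_1\ne d_2$, at least one of them gives $\dot W\ne0$.

At almost every time when $\theta=-Nc$, we have $\dot\theta=-N\dot c$ and $d_1=-(N-1)$. Then $d_1$ gives $\dot W=\dot c\ne0$.

So the integral in (6) is positive, and $E_{G'}^\star>E_G^\star$. Finally, if $\alpha=\beta$ then $E_G^\star>E^0=0$ at every gain, because $\mathbb E_SZ>\mathbb E_AZ$. ∎

**Proof of (c):** Put $h=\mu/\sigma$ and $k=1/(\sigma G^\star)$, so that $c^\star=2hk$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Equation (1) becomes

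$$2(1-\eta)\,e^{-h^2/2}\int_0^\infty\sinh(hy)\,\varphi(y+k)\,dy=\eta\sinh(hk).$$

Let $\langle\cdot\rangle_h$ denote the average over $y>0$ with weight $\sinh(hy)\varphi(y)$. The total weight is $\frac12e^{h^2/2}(2\Phi(h)-1)$, and $\varphi(y+k)=\varphi(y)e^{-ky-k^2/2}$. Hence

$$\frac{\eta}{1-\eta}=e^{-k^2/2}\cdot\frac{2\Phi(h)-1}{h}\cdot\frac{h}{\sinh(hk)}\cdot\left\langle e^{-ky}\right\rangle_h. \tag{7}$$

The right side is strictly decreasing in $k$. It is also strictly decreasing in $h$. The second factor decreases because $\Phi$ is concave on the positive axis, and the third because $\sinh$ is convex there. For the fourth, note that if $h'>h$ then $\sinh(h'y)/\sinh(hy)$ increases with $y$, so raising $h$ shifts the weight toward larger $y$.

Thus $k$ is strictly decreasing in $h$ and in $\eta$. All three assertions follow from $G^\star=1/(\sigma k)$. ∎

As $h\to0$, equation (7) reduces to $2\varphi(k)/k-2\Phi(-k)=\eta/(1-\eta)$. This is Huber's equation for the minimax estimate of a contaminated normal mean [7].

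## 8 Critical Noise Theorem: Proof

We show that with the best possible inputs, a calibrated unit takes a majority vote and abstains on a tie. This reduces the question to a recursion in two variables.

For $0\le z<1$ and $0<m<1$, let $R(z,m)$ be the exact variable that takes the values $0$ and $\pm c$, where $c=\log\frac{1+m}{1-m}$, with probabilities $z$ and $(1-z)(1\pm m)/2$ under $S$. Its function $\Psi$ equals $\max\{0,1-r\}$ outside $[e^{-c},e^c]$. Inside, it is linear on each side of $r=1$, where its value is $(1-z)m$. Therefore

$$R(z,m)\preceq R(z',m')\iff m\le m'\ \text{ and }\ (1-z)m\le(1-z')m'. \tag{8}$$

Let $J$ be the sum of the signs of $K$ independent copies of $R(z,m)$. The *vote* is the unit with activation $(1+\operatorname{sign}J)/2$. After misfires and rescaling, its output is $R(z',m')$, where

$$z'=p\Pr(J=0),\qquad(1-z')m'=p\,\mathbb E_S\operatorname{sign}J. \tag{9}$$

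For odd $K$, the value $z=0$ is preserved, and we put $z(m)=0$. For even $K$, we will let $z(m)$ be the solution of $z'=z$.

**Lemma 6.** *The function $z(m)$ is well defined and continuous on $[0,1)$. The vote sends $R(z(m),m)$ to $R(z(m),a(m)m)$, where $a$ is continuous and strictly decreasing on $[0,1)$, and tends to $p$ as $m\to1$. Equation (3) has a unique solution $\eta_K$, and $a(0)>1$ if and only if $\eta<\eta_K$.*

**Proof:** Let $K$ be even. We have

$$\Pr(J=0)=\frac1\pi\int_0^\pi\left(z+(1-z)\sqrt{1-m^2}\,\cos x\right)^Kdx.$$

So $z'-z$ is convex in $z$, positive at $0$ and negative at $1$. It has one root in $[0,1]$, which is simple and varies continuously with $m$ and $p$. Expanding the power shows that $\Pr(J=0)$ strictly decreases with $m$. Hence the root strictly decreases with $m$ and with $\eta$. It tends to $0$ as $m\to1$, since in that limit $z'=pz^K$.

Now let $K$ be arbitrary. Let $M_j(m)$ be the expected sign of a sum of $j$ independent $\pm1$ variables of mean $m$. Differentiating one variable at a time gives

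$$M_{n+1}'(m)=(n+1)\,q_n\,(1-m^2)^{\lfloor n/2\rfloor}.$$

Conditioning on the number of nonzero inputs in (9), we obtain

$$a(m)=pK\,\mathbb E\left[\frac{q_n}{m}\int_0^m(1-x^2)^{\lfloor n/2\rfloor}dx\right],\qquad n\sim\text{Binomial}(K-1,\,1-z(m)).$$

The bracket is nonincreasing in both $n$ and $m$, and $n$ is stochastically nondecreasing in $m$. So $a$ is nonincreasing. For odd $K$ the decrease is strict because $n\ge2$. For even $K$ it is strict because $\Pr(n=0)$ strictly decreases, and the bracket is $1$ at $n=0$ and at most $1/2$ elsewhere. The limit at $m=1$ follows from (9).

The value $a(0)$ is the left side of (3). It is continuous and strictly decreasing in $\eta$, and tends to $0$ as $\eta\to1$. It exceeds $1$ for small $\eta$, since $Kq_{K-1}\ge3/2$ for $K\ge3$, while for $K=2$ we have $a(0)=p(1+z)$ with $z\ge p/3$. ∎

For $K=2$, the equations $p(1+z)=1$ and $z=p(z^2+(1-z)^2/2)$ give $z=2-\sqrt3$ and $\eta=(3-\sqrt3)/6$.

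**Proof of Theorem 4:** For an exact variable $R$, let $C(R)$ be the output of a calibrated unit fed by $K$ independent copies of $R$. By Lemmas 1 and 2, the map $C$ preserves $\preceq$.

Put $R_0=R(0,p)$ and $R_{l+1}=C(R_l)$. Since $\Psi\le1$, inequality (4) shows that the output of any unit is $\preceq R_0$. In particular $R_1\preceq R_0$, and so $R_{l+1}\preceq R_l$ for all $l$. The induction in Theorem 1 shows that a monotone unit whose sensors are all at least $l$ levels below it has output $\preceq R_l$. A unit with fewer than $K$ children is treated as ignoring some of its arguments.

Suppose $R_l=R(z_l,m_l)$, with nonzero values $\pm c_l$. By symmetry the next cutoffs are $\pm c_{l+1}$, and $R_{l+1}\preceq R_l$ forces $c_{l+1}\le c_l$. The net input is an integer multiple of $c_l$, so clipping it is the same as taking the vote. Hence every $R_l$ has this form, and $(z_l,m_l)$ obeys (9).

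By (8), both $m_l$ and $(1-z_l)m_l$ are nonincreasing. If the second has a positive limit, then $(z_l,m_l)$ converges to a fixed point of (9) with $0<m<1$. At this point $z=z(m)$ and $a(m)=1$.

(a) If $\eta\ge\eta_K$, Lemma 6 excludes such a fixed point, so $(1-z_l)m_l\to0$. This quantity is the total variation distance between the two laws of $R_l$. The readout is $\preceq$ a sum of $K$ copies of $R_{D-1}$, and therefore

$$E^\star\le E^0+\alpha\Psi_Z(1)\le E^0+\alpha K(1-z_{D-1})m_{D-1}\to E^0.$$

(b) If $\eta<\eta_K$, there is a unique $m^\star$ with $a(m^\star)=1$. Write $R^m$ for $R(z(m),m)$. Let $Q_l$ be the calibrated output $l$ levels above the sensors for the given task. Let $\mathcal M$ be the set of $m\in(0,m^\star)$ such that $R^m\preceq Q_l$ for some $l$.

The set $\mathcal M$ contains all small $m$. Indeed, $\Psi_{Q_0}$ is continuous and positive at $r=1$, whereas $\Psi_{R^m}$ exceeds $\max\{0,1-r\}$ only near $r=1$, and is small there.

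The vote is a monotone unit. So $R^m\preceq Q_l$ implies

$$R(z(m),a(m)m)\preceq C(R^m)\preceq Q_{l+1}.$$

For $m\in\mathcal M$ we have $a(m)>1$, so $R^m\preceq Q_l$ for all large $l$.

Suppose $\bar m=\sup\mathcal M<m^\star$. Then $a(\bar m)>1$. By (8) and continuity, we can choose $m\in\mathcal M$ and $m'>\bar m$, both near $\bar m$, with $R^{m'}\preceq R(z(m),a(m)m)$. This puts $m'$ in $\mathcal M$, a contradiction.

Thus $R^m\preceq Q_l\preceq R_l$ for large $l$, with $m$ as close to $m^\star$ as we please. It follows that $(1-z_l)m_l$ has a positive limit, so $(z_l,m_l)\to(z(m^\star),m^\star)$. By Lemma 2 the bounds pass to sums of $K$ copies, whose functions $\Psi$ are continuous in $(z,m)$. So $E^\star$ converges to the optimal performance of a sum of $K$ copies of $R^{m^\star}$. This does not depend upon the inputs, and it is positive when $\alpha=\beta$. ∎

## 9 Critical Review

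### 9.1 Additive Noise

Our model departs from that of [10] in two ways. Their activation functions are strictly increasing, and their output noise is additive. Theorem 1 justifies the first departure, given the second. The second is an assumption, and we have not proved that performance has a single peak under additive noise. We can show, however, that in their model too a finite gain is best as soon as there are two units.

**Proposition.** *Consider $N\ge2$ unbiased logistic units on the Gaussian task, with no misfires and $\alpha=\beta$. Add independent Gaussian noise of fixed positive variance to their average. Then $E_G^\star$ attains its maximum at a finite positive gain, and exceeds its limit at infinite gain for all sufficiently large $G$.*

**Proof:** After rescaling, $\alpha=\beta=1$ and $Z=\sum_i\psi(GX_i)+V$, where $\psi(x)=\tanh(x/2)$ and $V$ is centered with standard deviation $\tau$. The laws of $Z$ vary continuously in total variation over $0\le G\le\infty$. So $E_G^\star$ is continuous there, and it vanishes at $G=0$. At $G=\infty$, the density of $Z$ under $S$ exceeds that under $A$ exactly on the positive axis, so the threshold $0$ is optimal.

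We have $E_G(0)=2\,\mathbb E_S\Phi(\sum_i\psi(GX_i)/\tau)-1$. Replace the terms $\psi(GX_i)$ by $\operatorname{sign}X_i$ one at a time, and substitute $y=GX_i$. Since $1-|\psi|$ is integrable, dominated convergence gives

$$G\,\bigl(E_G(0)-E_\infty(0)\bigr)\to2N\rho(0)\int_0^\infty\bigl(H(\psi(y))-H(1)\bigr)\,dy.$$

Here $\rho$ is the input density under $S$, $J$ is the sum of the signs of $N-1$ inputs, and $H(x)=\mathbb E_S[\Phi((J+x)/\tau)+\Phi((J-x)/\tau)]$. For $x>0$,

$$\tau H'(x)=\sum_{j>0}\bigl(\Pr\nolimits_S(J=j)-\Pr\nolimits_S(J=-j)\bigr)\left(\varphi\Bigl(\frac{j+x}\tau\Bigr)-\varphi\Bigl(\frac{j-x}\tau\Bigr)\right)<0.$$

So the limit is positive, and both assertions follow. ∎

### 9.2 Other Limitations

Theorem 1 depends upon monotonicity. Without it, a unit could avoid the activations $0$ and $1$, and its parent could recognize and discard every misfire.

Our proofs also need the inputs to each unit to be conditionally independent. They say nothing about correlated sensors, or about networks in which two paths from one unit meet again.

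Finally, Theorem 3 concerns one layer. If all the gains of a deep calibrated network are multiplied by a common factor, Theorem 1 shows that the factor $1$ is best. We have not shown that performance is monotone on each side of it, because the path of Theorem 2 generally changes different layers at different rates.

## 10 Summary and Conclusion

We have solved the problem of designing a monotone tree network for signal detection, when its inputs are conditionally independent and its units misfire. The best network sums and saturates, and it is the same for all payoffs. A local rule reaches it from any ramp network without loss of performance along the way. For symmetric misfires and bounded fan-in, we have found exactly how much noise such a network can withstand at great depth.

For a single layer on the Gaussian task, these results yield both halves of the Yerkes–Dodson law at every network size from two upward. They also make a prediction that could be tested. To the extent that a stimulant acts by raising gain in such a layer, its best dose should fall as the task becomes harder, and should not move when only the rewards or the frequency of the target are changed.
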